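\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\E{\mathbb{E}}
\newcommand\A{\mathcal{A}}
\newcommand\D{\mathcal{D}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\one{\mathbf{1}}
\newcommand\kl{\mathrm{kl}}
\newcommand\AT{\mathsf{AboveThreshold}}

\title{Private Online Prediction from Experts\\ When the Adversary Sees Only Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private prediction from $N$ experts over $T$ rounds. Li and Ye recently obtained regret $\tilde O(\sqrt{L^\star})$ against oblivious adversaries, where $L^\star$ is the loss of the best expert. We show that under pure privacy, no bound of this kind survives once the adversary learns whether each prediction was a mistake, even if it never sees a prediction. With $L^\star=0$ and $N=2T$, the optimal regret is $\exp((\log T)^{1/2+o(1)})$ for constant $\varepsilon$, and $\exp(\Theta(\sqrt{\log T\log(1/\varepsilon)}))$ for $1/T\le\varepsilon\le1/\ln T$. With quasi-polynomially many experts and constant $\varepsilon$, it rises to $\tilde\Theta(\sqrt T)$. Under approximate privacy, the regret against the same adversaries remains poly-logarithmic.
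\end{abstract}

\section{Introduction}

In online prediction from experts (OPE), a learner picks an expert $i_t\in[N]$ in each of $T$ rounds. It then sees a loss function $\ell_t$ and pays $\ell_t(i_t)$. Its regret is its total loss minus $L^\star$, the total loss of the best expert. When $L^\star=0$, multiplicative weights has regret $O(\log N)$, however the losses react to its earlier choices~\citep{lw}.

If each loss function describes a person, one asks that the choices satisfy differential privacy (DP)~\citep{dmns}. Li and Ye~\citep{ly} showed that this is compatible with regret $\tilde O(\sqrt{L^\star})$, under both pure and approximate DP, provided the losses are fixed in advance. Some such assumption is needed. An adversary that watches the chosen experts can force regret $\Omega(T)$ under pure DP~\citep{sep} and $\tilde\Omega(\sqrt T)$ under approximate DP~\citep{ly}, while keeping $L^\star=0$.

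Many environments lie between these extremes, because they respond to how well the learner does without seeing what it does. Users of a service notice its failures, but not which model was deployed. An opponent in a repeated zero-sum game may observe only its own payoff. We model this by binary losses and an adversary that sees only the bits $\ell_t(i_t)$, and we call such an adversary \emph{mistake-observing}.

In the low-loss regime this adversary appears almost powerless. An accurate learner shows it a string that is nearly all zeros. Moreover, it can test whether an expert is in use only by giving that expert a loss, and it must leave some expert untouched. One might therefore expect the guarantees of~\citep{ly} to extend to it.

\subsection{Our contribution}

We show that the pure-DP guarantee does not extend, and we determine how badly it fails. Throughout, $0<\varepsilon\le1$, $N,T\ge2$, and $\iota=\lceil\ln(NT)\rceil$. An adversary is \emph{realizable} if $L^\star=0$ on every run.

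\begin{theorem}\label{thm:lower}
Let $N$ and $T$ exceed an absolute constant, and let $N\ge2/\varepsilon$. There is a realizable mistake-observing adversary against which every $\varepsilon$-differentially private algorithm has expected regret
\[
\Omega\left(\min\left\{T,\ \frac{\sqrt T}{\varepsilon},\ \frac1\varepsilon\exp\left(\frac{\sqrt{\ln N\,\ln(2/\varepsilon)}}{200}\right)\right\}\right).
\]
\end{theorem}

This excludes every bound of the form $f(L^\star,\varepsilon)\cdot\mathrm{polylog}(NT)$. The dependence on $N$ is unusual, but our second result shows that it is essentially the right one.

\begin{theorem}\label{thm:upper}
There is an $\varepsilon$-differentially private algorithm whose expected regret against every realizable mistake-observing adversary is at most
\[
(\iota/\varepsilon)^{O(1)}\cdot\exp\left(O\left(\sqrt{\ln N\,\ln(\iota/\varepsilon)}\right)\right).
\]
\end{theorem}

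A simpler algorithm shows that the term $\sqrt T/\varepsilon$ is also nearly tight, and that the lower bound is specific to pure DP.

\begin{theorem}\label{thm:simple}
Consider mistake-observing adversaries that guarantee $L^\star\le L$ for a given $L$. There is an $\varepsilon$-differentially private algorithm with expected regret $O(L+\iota^4\sqrt T/\varepsilon)$. For $0<\delta\le1/2$, there is an $(\varepsilon,\delta)$-differentially private algorithm with expected regret $O(L+\iota^5\ln(1/\delta)/\varepsilon^2)$.
\end{theorem}

For $N=2T$ and $1/T\le\varepsilon\le1/\ln T$, the first two theorems give the optimal realizable regret as
\[
\exp\left(\Theta\left(\sqrt{\log T\,\log(1/\varepsilon)}\right)\right).
\]
When $N\ge2/\varepsilon$ and $\ln N\ge C\ln^2T$ for a large constant $C$, Theorems~\ref{thm:lower} and~\ref{thm:simple} give $\min\{T,\sqrt T/\varepsilon\}$ up to a factor $O(\iota^4)$.

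\paragraph{Comparison with previous results.}
To our knowledge, the only earlier lower bounds that apply to mistake-observing adversaries are those for oblivious inputs. At $L^\star=0$ these cannot exceed $O(\iota^2/\varepsilon)$~\citep{real,ly}. The only earlier upper bounds are those for fully adaptive inputs. The table shows the regret for $L^\star=0$, $N=2T$, $\varepsilon=1/10$ and $\delta=T^{-3}$.

\begin{center}
\begin{tabular}{lll}
\toprule
The adversary sees & Pure DP & Approximate DP\\
\midrule
nothing~\citep{real,ly} & $\mathrm{polylog}\,T$ & $\mathrm{polylog}\,T$\\
the mistakes (this work) & $\exp((\log T)^{1/2+o(1)})$ & $\mathrm{polylog}\,T$\\
the chosen experts~\citep{sep,ly} & $\Omega(T)$ & $\tilde\Omega(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}

Private OPE goes back to Dwork et al.~\citep{dnpr}. For oblivious inputs, Asi et al.~\citep{sep,lazy} designed algorithms that switch rarely, and~\citep{real} obtained poly-logarithmic regret when $L^\star=0$. Li and Ye~\citep{ly} extended the latter bound to general $L^\star$. More recently, Asi et al.~\citep{few} reached worst-case regret $\tilde O(\sqrt T+1/\varepsilon)$ by following a small pool of experts. Logarithmic lower bounds in $T$ for private online learning appear in~\citep{clnss,lwy}. Oblivious and fully adaptive inputs are separated for other tasks in~\citep{lwy,bgw}, and intermediate adversaries have been studied in streaming~\citep{sss}.

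Our lower bound borrows three ideas. Penalizing experts that the learner has already used comes from~\citep{sep}. Scattering informative rounds among empty ones is what the subsampling reduction of~\citep{ly} accomplishes. The use of group privacy follows the packing method~\citep{ht}. The new ingredient is a hierarchy of hidden partitions, which lets the adversary find the learner's experts without exposing a perfect one.

Our algorithms build on the scheme of~\citep{real}, which samples from the exponential mechanism~\citep{mt} and resamples when a private test reports a large loss. Lemma~\ref{lem:info} adapts Blanc's argument~\citep{blanc} that one-bit queries to a random element of a sample reveal little. His theorem concerns independent samples, whereas our pools are correlated and shrink over time.

\section{Preliminaries}

All losses are functions $\ell_t:[N]\to\{0,1\}$. This restriction is part of the model, since an exact real-valued loss could encode $i_t$. The learner sees all of $\ell_t$ after choosing $i_t$. Its expected regret is $\E[\sum_t\ell_t(i_t)-L^\star]$, where $L^\star=\min_i\sum_t\ell_t(i)$.

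\begin{definition}[Mistake-Observing Adversary]
An adversary is mistake-observing if each $\ell_t$ is a function of its own random coins and of the feedback bits $y_s=\ell_s(i_s)$ for $s<t$.
\end{definition}

\begin{definition}[Differential Privacy~\citep{dmns}]
Let $\A(S)=(i_1,\dots,i_T)$ be the output of $\A$ on a loss sequence $S$. We call $\A$ $(\varepsilon,\delta)$-differentially private if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ differing in one round. Pure DP, or $\varepsilon$-DP, is the case $\delta=0$.
\end{definition}

Pure DP lets us compare the learner's behavior against two different adversaries.

\begin{lemma}\label{lem:group}
Let $\A$ be $\varepsilon$-DP and let $o\in[N]^T$. Suppose that two deterministic adversaries respond to the outputs $o$ with loss sequences that differ in at most $k$ rounds. Then the probabilities that $\A$ outputs $o$ against them are within a factor $e^{\varepsilon k}$.
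\end{lemma}
\begin{proof}
Let $S$ be an adversary's response to $o$. Fix the coins of $\A$. By induction on the round, $\A$ outputs $o$ against this adversary exactly when $\A(S)=o$. Now apply the definition of DP $k$ times.
\end{proof}

The mechanism $\AT$ with parameter $\varepsilon_0$ and threshold $\theta$ draws $\xi\sim\mathrm{Lap}(2/\varepsilon_0)$ and $\nu_t\sim\mathrm{Lap}(4/\varepsilon_0)$. It reads numbers $x_1,x_2,\dots$ and halts at the first $t$ with $x_t+\nu_t\ge\theta+\xi$.

\begin{lemma}[\citep{dr}]\label{lem:at}
Changing each input of $\AT$ by at most $1$ changes the probability of any outcome by a factor of at most $e^{\varepsilon_0}$.
\end{lemma}

We write $H$ for entropy, $I$ for mutual information, and $\kl(p\|g)$ for the divergence between Bernoulli distributions, all in nats. We use the following form of Fano's inequality.

\begin{lemma}\label{lem:fano}
Let $A\sim\mu$, and let $\cH(Y)$ be a set determined by a random variable $Y$. For $x>0$,
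\[
\Pr\left[A\in\cH(Y)\text{ and }\mu(\cH(Y))\le e^{-x}\right]\le\frac{I(A;Y)+1}{x}.
\]
\end{lemma}
\begin{proof}
Call this probability $p$. Under the product of the marginals, the event has probability $g\le e^{-x}$. Data processing gives $I(A;Y)\ge\kl(p\|g)\ge px-\ln2$.
\end{proof}

\section{Lower bound for mistake-observing adversaries}

In this section we prove Theorem~\ref{thm:lower}. The adversary partitions the experts into secret blocks. It probes a block by giving it loss $1$, and a mistake reveals that the learner was using that block. Such blocks are penalized from then on.

To remain realizable, the adversary must spare one block, and the learner can move into it. However, only a few rounds distinguish the spared block from any one unpenalized block. Pure DP therefore limits how many experts the learner can find there. A second, independent partition catches these few experts with fewer probes, so even less is leaked about its own spared block. We repeat this until the learner is unlikely to find a single spared expert.

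\paragraph{Parameters.}
Let $b=2/\varepsilon$ and
\[
n=\min\left\{\frac{\sqrt T}{12},\ \exp\left(\frac{\sqrt{\ln N\ln b}}{200}\right)\right\},\quad
d=1+\lfloor\log_bn\rfloor,\quad q=\lceil32n\rceil,\quad\gamma=e^{-12(d+1)}.
\]
We have $n\ge1$ for $T\ge144$. Set $n_0=\min\{bn,T/2\}$, $n_j=nb^{1-j}$ for $j\in[d]$, and $n_{d+1}=1$. Then $n_1\ge\dots\ge n_{d+1}$, and
\begin{equation}\label{eq:rates}
\sum_{j=1}^dn_j\le2n,\qquad 1+\varepsilon n_j\le3n_{j+1}\quad(0\le j\le d).
\end{equation}

\paragraph{The adversary.}
The adversary $\D$ draws independent labels $h_j(i)\in\{0,\dots,q\}$ for $i\in[N]$ and $0\le j\le d$. The value $0$ has probability $\gamma/(q+\gamma)$, and each other value has probability $1/(q+\gamma)$. For $j\in[d]$ and $c\in[q]$, \emph{block} $(j,c)$ is the set $\{i:h_j(i)=c\}$. Initially no block is marked. The type of each round is scheduled independently as follows.
\begin{itemize}
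\item For each block $(j,c)$, with probability $n_j/T$ the round is a \emph{probe} of that block. Exactly its members have loss $1$. If $y_t=1$, the block becomes permanently marked.
\item With probability $n_0/T$ the round is a \emph{strike}. Expert $i$ has loss $1$ exactly when $h_0(i)\ne0$ or $i$ belongs to a marked block.
\item Otherwise the round is \emph{idle}, and all losses are $0$.
\end{itemize}
The first two cases have total probability at most $66n^2/T+1/2\le1$. The adversary is mistake-observing, and an expert whose labels are all zero never has a loss. We deal with the possible absence of such an expert at the end.

Call $i_t$ \emph{safe} if a strike in round $t$ would give it loss $0$. The \emph{level} of an expert $i$ is the least $j$ with $h_j(i)\ne0$, or $d+1$ if there is none. Let $F_j$ be the expected fraction of rounds in which $i_t$ is safe and has level $j$. Level $0$ is never safe. The type of round $t$ is independent of the labels, the past and $i_t$. Hence
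\begin{equation}\label{eq:strike}
\E[\text{loss in strikes}]=n_0\Big(1-\sum_{j=1}^{d+1}F_j\Big).
\end{equation}

For $j\in[d]$, let $U_j$ be the set of experts caught by probes of the $j$-th partition:
\[
U_j=\{i_t:\text{round $t$ is scheduled as a probe of }(j,h_j(i_t))\}.
\]
Let $U_{d+1}=\{i_{t^*}\}$, where $t^*$ is an independent uniform round that we regard as part of the schedule. Put $X_j=|\{i\in U_j:h_{j-1}(i)=0\}|$. We first show that a learner that is often safe must use many distinct spared experts.

\begin{lemma}\label{lem:catch}
For $j\in[d+1]$, we have $n_jF_j\le\E X_j$ and $\E|U_j|^2\le2n_j^2$.
\end{lemma}
\begin{proof}
Both claims are immediate for $j=d+1$. Let $j\le d$, and suppose that $i_t$ is safe and has level $j$. Its block $(j,h_j(i_t))$ is unmarked, so $i_t$ has not yet entered $U_j$. With probability $n_j/T$ this block is probed in round $t$. Then $i_t$ enters $U_j$ and is counted by $X_j$. Summing over $t$ proves the first claim.

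Given the past, each round adds an expert to $U_j$ with probability at most $n_j/T$. Thus $|U_j|$ is stochastically dominated by $\mathrm{Bin}(T,n_j/T)$, whose second moment is at most $n_j^2+n_j\le2n_j^2$.
\end{proof}

The next lemma shows that a private learner cannot find that many.

\begin{lemma}\label{lem:pack}
If the learner is $\varepsilon$-DP, then
\[
\E X_1\le\frac{1+\varepsilon n_0}{\ln(1/\gamma)},\qquad
\E X_{j+1}\le\frac{1+\varepsilon n_j}{\ln(1/\gamma)}+\frac{4n_jn_{j+1}}q\quad(j\in[d]).
\]
\end{lemma}
\begin{proof}
We view $U_j$ and $X_j$ as functions of the labels, the schedule and the outputs, so they are also defined against the modified adversaries below.

Fix $j\in[d]$ and $c\in[q]$. Let $M_c$ be the number of scheduled probes of $(j,c)$, so that $\E M_c=n_j$. Let $\D_c$ be the adversary that makes these rounds idle and otherwise follows the rules of $\D$. Let $E_c$ be the event that no $i\in U_j\cup U_{j+1}$ has $h_j(i)=c$.

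Fix the labels, the schedule, and an output sequence for which $E_c$ holds. Then $\D$ never marks $(j,c)$. The two adversaries therefore have the same marks at all times, and their losses differ in at most $M_c$ rounds. Applying Lemma~\ref{lem:group} and summing gives
\begin{equation}\label{eq:change}
\E_{\D}\left[\one_{E_c}\,e^{-\varepsilon M_c}\gamma^{-X_{j+1}}\right]\le\E_{\D_c}\left[\one_{E_c}\,\gamma^{-X_{j+1}}\right].
\end{equation}

The adversary $\D_c$ never distinguishes $h_j(i)=0$ from $h_j(i)=c$. In the game against $\D_c$, condition on the schedule, the outputs, and all labels, but with these two values of $h_j$ merged. This determines $U_{j+1}$ and the number $m$ of its members with $h_j\in\{0,c\}$. Each of them has $h_j=0$ independently with probability $\gamma/(1+\gamma)$. The event $E_c$ requires all of them to have $h_j=0$, and then $X_{j+1}=m$. So the right side of~\eqref{eq:change} is at most $1$.

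From now on, expectations refer to $\D$. Since $x\le e^x$, we obtain
\[
\E\left[\one_{E_c}\big(X_{j+1}\ln(1/\gamma)-\varepsilon M_c\big)\right]\le1,
\qquad\text{and so}\qquad
\E[\one_{E_c}X_{j+1}]\le\frac{1+\varepsilon n_j}{\ln(1/\gamma)}.
\]
On any run, $E_c$ fails for at most $|U_j|+|U_{j+1}|$ values of $c$. Averaging over $c\in[q]$ yields
\[
\E X_{j+1}\le\frac{1+\varepsilon n_j}{\ln(1/\gamma)}+\frac1q\,\E\big[|U_{j+1}|\,(|U_j|+|U_{j+1}|)\big].
\]
By Cauchy--Schwarz and Lemma~\ref{lem:catch}, the last expectation is at most $2n_jn_{j+1}+2n_{j+1}^2\le4n_jn_{j+1}$.

For $X_1$, let $M$ be the number of strikes, and let $\D_0$ make all strikes idle. Against $\D_0$, the set $U_1$ is independent of $h_0$, and $\E\,\gamma^{-\one[h_0(i)=0]}\le1+1/q\le e^{1/q}$ for each $i$. Lemma~\ref{lem:group} gives
\[
\E_\D\left[e^{-\varepsilon M-|U_1|/q}\gamma^{-X_1}\right]\le\E_{\D_0}\left[e^{-|U_1|/q}\gamma^{-X_1}\right]\le1.
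\]
By Jensen's inequality, $\ln(1/\gamma)\,\E X_1\le\varepsilon n_0+n_1/q\le\varepsilon n_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two lemmas and~\eqref{eq:rates} give
\[
\sum_{j=1}^{d+1}F_j\le\frac{3(d+1)}{\ln(1/\gamma)}+\frac{8n}q\le\frac12.
\]
By~\eqref{eq:strike}, the expected loss in strikes is at least $n_0/2$.

It remains to enforce realizability. A given expert has all labels zero with probability $p\ge(\gamma/(34n))^{d+1}$. Write $x=\ln n$ and $\beta=\ln b\in[\ln2,\ln N]$. Since $d+1\le2+x/\beta$,
\[
\ln(2/p)\le\ln2+(2+x/\beta)(28+19x)\le57+79x+19x^2/\beta\le\ln N.
\]
The last step uses $x\le\sqrt{\beta\ln N}/200$ and $\ln N\ge100$. Thus the probability that no such expert exists is at most $e^{-Np}\le e^{-2}$.

In that case we let the adversary make every round idle, so that $L^\star=0$ always. The schedule is independent of the labels, so this change removes at most $e^{-2}n_0$ from the expected loss in strikes. The expected regret is therefore at least $n_0/4=\min\{n/(2\varepsilon),T/8\}$.
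\end{proof}

\section{Algorithm and analysis}

We now prove Theorem~\ref{thm:upper}. The learner hides in a \emph{pool} $A=(a_1,\dots,a_K)\in[N]^K$ and follows a random slot in each round. Slots that err too often are retired, as described in Algorithm~\ref{alg:phase}. We call one run of this routine a \emph{phase}. A phase is \emph{complete} if it retires at least $K/2$ slots.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{One phase, with pool $A\in[N]^K$ and parameter $\tau\ge2$}\label{alg:phase}
Make all $K$ slots active, each with a counter equal to $0$\;
Give each slot an instance of $\AT$ with parameter $64\iota/\tau$ and threshold $2\tau$\;
\While{rounds remain and more than $K/2$ slots are active}{
Output $a_j$ for a uniformly random active slot $j$, and observe $\ell_t$\;
If some active slot $j$ has $\ell_t(a_j)=1$, add $1$ to the counter of the first such slot\;
Feed each active counter to its instance, and retire the slots whose instances halt\;
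}
\end{algorithm}

The difficulty is to draw the next pool. Hiding from the adversary requires $K\gg\tau$, while avoiding experts with loss $\tau$ requires a learning rate of about $1/\tau$. Drawing $K$ experts independently would then cost privacy $K/\tau\gg1$.

We instead draw the whole pool at once, and clip the contribution $\ell_t(A)=\sum_j\ell_t(a_j)$ of each round at a random level $2^r$. Clipping discards information, but we will show that it still forces the total weight of the experts down by a factor $e^{\Omega(R)}$, where $R$ is the number of clipping levels. We then begin a new \emph{stage}, with pools small enough that the earlier rounds need no clipping. The rate in Theorem~\ref{thm:upper} comes from balancing $R$ against the number of stages.

Algorithm~\ref{alg:main} gives the details. Its parameters, which are unrelated to those of the previous section, are
\begin{gather*}
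R=\left\lceil\sqrt{\ln N\ln(\iota/\varepsilon)}\right\rceil,\qquad d=\lceil256\ln N/R\rceil,\qquad V=4R^2+64\iota,\\
\Gamma=\lceil12\cdot10^6\,V\iota^2/\varepsilon\rceil,\qquad\tau_s=2^R\,\Gamma^{d+1-s},\qquad K_s=10^6\iota^2\tau_s\qquad(s\in[d]).
\end{gather*}
We write $L_s(i)$ for the loss of expert $i$ during stage $s$. The algorithm stops when round $T$ ends.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Private prediction against a mistake-observing adversary}\label{alg:main}
\For{stage $s=1,\dots,d$}{
Let $P_s(i)\propto\exp(-\sum_{s'<s}L_{s'}(i)/\tau_{s'})$ be a distribution on $[N]$\;
\For{phase $1,\dots,V$}{
Draw $r$ uniformly from $[R]$\;
Draw $A\in[N]^{K_s}$ with probability proportional to
\[w_r(A)=\prod_jP_s(a_j)\cdot\exp\Big(-\frac1{\tau_s}\sum_t\min\{2^r,\ell_t(A)\}\Big),\]
where $t$ ranges over the earlier rounds of stage $s$\;
Run Algorithm~\ref{alg:phase} with $A$ and $\tau_s$\;
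}}
Output expert $1$ in any remaining rounds\;
\end{algorithm}

\subsection{Privacy analysis}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:main} is $\varepsilon$-differentially private.
\end{lemma}
\begin{proof}
The outputs can be generated from the record of all levels $r$, pools and retirement times. Fix such a record. It determines the phases and the active slots in every round. Its probability is a product, with one factor for each draw and one for each instance of $\AT$.

Rounds after the last stage affect no factor. Changing one round of stage $s$ affects three kinds of factors.
\begin{itemize}
\item At most two counters change, each by at most $1$ at all times. By Lemma~\ref{lem:at}, the log-probability changes by at most $128\iota/\tau_s\le\varepsilon/3$.
\item For pools of stage $s$, each log-weight changes by at most $2^R/\tau_s$. Including normalization, these draws contribute at most $2V2^R/\tau_s\le2V/\Gamma\le\varepsilon/3$.
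\item For pools of a stage $s'>s$, the normalizing constant of $P_{s'}$ cancels, and each remaining log-weight changes by at most $K_{s'}/\tau_s$. These draws contribute at most $2V\sum_{s'>s}K_{s'}/\tau_s\le4\cdot10^6\,V\iota^2/\Gamma\le\varepsilon/3$.
\end{itemize}
The three contributions sum to at most $\varepsilon$.
\end{proof}

\subsection{Regret analysis}\label{sec:regret}

We will bound the expected regret by $6VK_1\tau_1+2$. We may assume that this is less than $T$. Then $d\le T$, and there are at most $T^2$ instances of $\AT$.

Draw their Laplace variables in advance. There are at most $2T^3$ of them, and each exceeds $\tau/4$ in absolute value with probability at most $e^{-4\iota}$, where $\tau$ is the parameter of its phase. So with probability at least $1-1/T$, none does. Fix such noise values, and fix the adversary's coins. In every phase we then have:
\begin{equation}\label{eq:counter}
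\text{each retired slot has counter at least $\tau$, and no counter exceeds $3\tau$.}
\end{equation}

When analyzing a phase, we also condition on everything that precedes the draw of its pool $A$, including $r$. Let $Y$ be the string of feedback bits in the phase. It determines both the length of the phase and its loss functions. Call a round \emph{live} if some active slot errs. We first bound what the adversary learns.

\begin{lemma}\label{lem:info}
If a phase always has at most $n\ge1$ live rounds, then $I(A;Y)\le8\iota\sqrt n$, whatever the distribution of $A$.
\end{lemma}
\begin{proof}
Let $p_t$ be the fraction of active slots that err in round $t$. The pool and the earlier feedback determine $p_t$ and whether the phase is still running. Given these, $y_t$ is Bernoulli with mean $p_t$.

Let $k=\lceil\sqrt n\rceil$, and draw slots $J_1,\dots,J_k$ uniformly and independently of the game. Let $W$ list the length of the phase, the experts $a_{J_u}$, and the last round in which each $J_u$ is active. Then $H(W)\le(k+1)\iota$. Let $m_t$ count the indices $u$ for which $J_u$ is active in round $t$, and let $x_t$ count those that also err. Define
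\[
\hat g_t=\frac{x_t+1}{m_t+2},\qquad
g_t=\begin{cases}\hat g_t&\text{if }x_t\ge1,\\ \hat g_t/T&\text{if }x_t=0.\end{cases}
\]
The number $g_t$ can be computed from $W$ and the earlier feedback. Hence $H(Y\mid W)$ is at most the expected logarithmic loss of predicting each $y_t$ by $g_t$. Likewise, $H(Y\mid A)$ equals the expected logarithmic loss of the predictions $p_t$. Since $g_t$ is also determined by $A$, the $J_u$ and the earlier feedback,
\[
I(A;Y)\le H(W)+H(Y\mid W)-H(Y\mid A)\le(k+1)\iota+\E\sum_t\kl(p_t\|g_t).
\]

Now fix the run of the game and average over the $J_u$. In a round that is not live, $p_t=x_t=0$, and $\kl(p_t\|g_t)\le-\ln(1-1/(2T))\le1/T$.

Consider a live round, and omit the subscript $t$. We have $m\sim\mathrm{Bin}(k,\pi)$ for some $\pi\ge1/2$, and $x\sim\mathrm{Bin}(m,p)$ given $m$. Recall that $\E[1/(1+\mathrm{Bin}(m,p))]\le1/((m+1)p)$. Bounding $\kl$ by the $\chi^2$-divergence gives
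\[
\E[\kl(p\|\hat g)\mid m]\le\E\left[\frac{p^2}{\hat g}+\frac{(1-p)^2}{1-\hat g}-1\,\middle|\,m\right]\le\frac1{m+1}.
\]
Replacing $\hat g$ by $g$ adds at most $p(1-p)^m\ln T\le\ln T/(m+1)$. As $\E[1/(m+1)]\le2/(k+1)$, a live round contributes at most $4\iota/(k+1)$. Altogether,
\[
I(A;Y)\le(k+1)\iota+\frac{4\iota n}{k+1}+1\le8\iota\sqrt n.\qedhere
\]
\end{proof}

Fix a stage and omit its index. For $0\le r\le R$, let $Z_r=\sum_Aw_r(A)$ and $\mu_r=w_r/Z_r$, evaluated at the start of the current phase. The losses of this phase define two families of pools.
\begin{itemize}
\item A pool is \emph{heavy} if $K/2$ of its slots can be assigned pairwise disjoint sets of $\tau$ rounds of the phase, such that each slot errs in its assigned rounds.
\item A pool $B$ is \emph{light} if $\ell_t(B)\ge1$ in fewer than $K\tau/8$ rounds of the phase.
\end{itemize}
Denote these families by $\cH$ and $\cL$. The adversary knows little about $A$, so it can make $A$ heavy only by making many pools heavy. The following key lemma shows that few pools can then be light.

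\begin{lemma}\label{lem:swap}
For every sequence of losses in the phase and every $r\in[R]$,
\[
\mu_r(\cH)\,\mu_r(\cL)\le e^{-K/16}\,(Z_{r-1}/Z_r)^2.
\]
\end{lemma}
\begin{proof}
For $\sigma\subseteq[K]$, let $\sigma(A,B)$ be the pair obtained by exchanging the entries of $A$ and $B$ in the slots of $\sigma$. If $(C,C')=\sigma(A,B)$, then in every round
\begin{align*}
\min\{2^{r-1},\ell_t(C)\}+\min\{2^{r-1},\ell_t(C')\}
&\le\min\{2^r,\ell_t(A)+\ell_t(B)\}\\
&\le\min\{2^r,\ell_t(A)\}+\min\{2^r,\ell_t(B)\}.
\end{align*}
The exchange preserves the product of the $P$-factors. Therefore $w_r(A)w_r(B)\le w_{r-1}(C)w_{r-1}(C')$. Each exchange is an involution, so averaging over a uniform $\sigma$ gives
\[
\sum_{A\in\cH,\,B\in\cL}w_r(A)w_r(B)\le\sum_{C,C'}w_{r-1}(C)w_{r-1}(C')\Pr_\sigma[\sigma(C,C')\in\cH\times\cL].
\]

It suffices to bound each probability by $e^{-K/16}$. If it is nonzero, some exchange turns $(C,C')$ into a pair $(A,B)$ with $A$ heavy. Then $\sigma(C,C')$ has the same distribution as $\sigma(A,B)$. The second pool of $\sigma(A,B)$ receives each of the $K/2$ witnessing entries of $A$ independently with probability $1/2$. If it receives at least $K/8$ of them, it has an erring slot in at least $K\tau/8$ distinct rounds and is not light. Hoeffding's inequality gives $\Pr[\mathrm{Bin}(K/2,1/2)<K/8]\le e^{-K/16}$.
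\end{proof}

We can now measure the progress of a stage. Let $z_s=\sum_iP_s(i)e^{-L_s(i)/\tau_s}$.

\begin{lemma}\label{lem:stage}
The probability that stage $s$ completes all $V$ phases and has $z_s\ge e^{-R/256}$ is at most $(NT)^{-2}$.
\end{lemma}
\begin{proof}
Let $z$ be defined like $z_s$, using only the rounds of the stage seen so far. Both $z$ and the $Z_r$ start at $1$ and never increase. Clipping only increases weights, so
\[
1\ge Z_0\ge Z_1\ge\dots\ge Z_R\ge z^K.
\]
Consider a phase that starts with $z\ge e^{-R/256}$. The nonnegative numbers $\ln(Z_{r-1}/Z_r)$ sum to at most $KR/256$. With probability at least $1/2$, the chosen $r$ therefore satisfies $\ln(Z_{r-1}/Z_r)\le K/128$. Condition on such an $r$.

Each live round increments one counter, so by~\eqref{eq:counter} there are at most $3K\tau$ live rounds. Lemma~\ref{lem:info} and the choice of $K$ give
\[
I(A;Y)+1\le15\iota\sqrt{K\tau}\le K/64.
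\]
If the phase is complete, the rounds counted by the retired slots show that $A\in\cH$. By Lemma~\ref{lem:fano}, with probability at least $1/2$ either the phase is incomplete or $\mu_r(\cH)>e^{-K/32}$. In the latter case, Lemma~\ref{lem:swap} gives $\mu_r(\cL)\le e^{-K/64}$. The weight of each pool outside $\cL$ is multiplied by at most $e^{-K/8}$ during the phase. Hence $Z_r$ is multiplied by at most
\[
e^{-K/64}+e^{-K/8}\le e^{-K/128}.
\]

Call a phase \emph{successful} if it is never completed, if it starts with $z<e^{-R/256}$, or if it multiplies $\prod_{r=1}^RZ_r$ by at most $e^{-K/128}$. Given the past, each phase is successful with probability at least $1/4$. On the event in the statement, only the third kind of success occurs, and $\prod_rZ_r$ remains at least $e^{-KR^2/256}$. So there are at most $R^2/2\le V/8$ successes. By the Chernoff bound, this has probability at most $e^{-V/32}\le(NT)^{-2}$.
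\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy is Lemma~\ref{lem:privacy}. If all $d$ stages are completed, the zero-loss expert gives
\[
\prod_{s=1}^dz_s=\frac1N\sum_i\exp\Big(-\sum_{s=1}^dL_s(i)/\tau_s\Big)\ge\frac1N\ge e^{-dR/256}.
\]
Some stage then has $z_s\ge e^{-R/256}$. By Lemma~\ref{lem:stage}, this happens with probability at most $d(NT)^{-2}\le1/T$.

Otherwise every round belongs to a phase. Mistakes occur only in live rounds, and there are at most $\sum_s3VK_s\tau_s\le6VK_1\tau_1$ of these. The two failure events, including that of the noise, add at most $2$ to the expected regret. Finally, $V$ and $\Gamma$ are at most $(\iota/\varepsilon)^{O(1)}$, so
\[
\ln(6VK_1\tau_1)=O\big(R+d\ln(\iota/\varepsilon)\big)=O\left(\sqrt{\ln N\ln(\iota/\varepsilon)}+\ln(\iota/\varepsilon)\right).\qedhere
\]
\end{proof}

Theorem~\ref{thm:simple} needs neither clipping nor stages. We prove it in Appendix~\ref{sec:simple}.

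\section{Discussion and future work}

The pure-DP small-loss bound of Li and Ye~\citep{ly} requires that the environment not react even to the learner's mistakes. Once it does, the optimal regret with a perfect expert exceeds every power of $\log N$, yet stays below every power of $N$, for constant $\varepsilon$ and $N=2T$. Under approximate DP it remains poly-logarithmic.

Three questions are not settled here. For constant $\varepsilon$, the exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor $O(\sqrt{\log\log(NT)})$. We do not know how to draw the pools of Algorithm~\ref{alg:main} efficiently. Finally, our bounds are sharp only at $L^\star=0$. In particular, we have not shown that the linear term in Theorem~\ref{thm:simple} can be reduced to $\tilde O(\sqrt L)$ under approximate DP.

\appendix
\section{Algorithm with independent pools}\label{sec:simple}

We prove Theorem~\ref{thm:simple}. Let $C$ be a sufficiently large constant. Set $\tau_0=C\iota^3\sqrt T/\varepsilon$ for pure DP, and $\tau_0=C\iota^4\ln(1/\delta)/\varepsilon^2$ for approximate DP. Let
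\[
\tau=\lceil\tau_0+L/\iota\rceil,\qquad K=144\iota\min\{\lceil\sqrt T\rceil,\tau\},\qquad V=56\iota.
\]
The algorithm runs $V$ phases and outputs expert $1$ afterwards. Each pool consists of $K$ independent draws from $P(i)\propto\exp(-\sum_t\ell_t(i)/\tau)$, where the sum is over all earlier rounds. We modify Algorithm~\ref{alg:phase} so that \emph{every} erring active slot has its counter incremented. Statement~\eqref{eq:counter} and Lemma~\ref{lem:info} remain valid, since their proofs do not depend on which erring slots are incremented.

\paragraph{Privacy.}
There are $KV$ draws, each of which is $(2/\tau)$-DP~\citep{mt}, and $KV$ instances of $\AT$. All $2KV$ mechanisms are therefore $\varepsilon_0$-DP for $\varepsilon_0=64\iota/\tau$. We have
\[
2KV\varepsilon_0=O(\iota^3\sqrt T/\tau),\qquad2KV\varepsilon_0^2=O(\iota^4/\tau).
\]
Basic and advanced composition~\citep{dr} give the two privacy claims. Both apply to interleaved pure-DP mechanisms~\citep{vw}. The same calculation covers the adaptive privacy game of~\citep{sep,ly}, by treating its hidden bit as the data set.

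\paragraph{Regret.}
We show that the expected loss is at most $6\tau V+2=O(L+\iota\tau_0)$. We may assume that $6\tau V\le T$, which implies $KV\le T^2$. Fix the noise and the adversary's coins as in Section~\ref{sec:regret}.

More than $K/2$ slots are active in each round of a phase, and the counters sum to at most $3K\tau$. Hence $\sum_tp_t\le6\tau$, and a phase has at most $6\tau$ mistakes in expectation. We can encode $Y$ by listing its mistake rounds and then its last round, with a flag on the final entry. This is a prefix-free code over $2T$ symbols, so $H(Y)\le(6\tau+1)\iota$. Combining this with Lemma~\ref{lem:info} for $n=T$ gives
\[
I(A;Y)+1\le9\iota\min\{\sqrt T,\tau\}\le K/16.
\]

Let $B(Y)$ be the set of experts with loss at least $\tau$ in the phase. Let $\cH(Y)$ consist of the pools with at least half their entries in $B(Y)$. A complete phase has $A\in\cH(Y)$. If $P(B(Y))\le1/4$, then $P^{\otimes K}(\cH(Y))\le e^{-K/8}$ by Hoeffding's inequality. By Lemma~\ref{lem:fano}, with probability at least $1/2$ either the phase is incomplete or $P(B(Y))>1/4$.

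In the latter case, the potential $\Phi=\sum_i\exp(-\sum_t\ell_t(i)/\tau)$ is multiplied by at most $1-(1-1/e)/4\le e^{-1/7}$. It starts at $N\le e^\iota$ and never falls below $e^{-L/\tau}\ge e^{-\iota}$, so this can happen at most $14\iota$ times. By the Chernoff bound, all $56\iota$ phases are completed with probability at most $e^{-28\iota/8}\le1/T$.

The phases contribute at most $6\tau V$ to the expected loss. The rounds after them and the failure of the noise bound contribute at most $1$ each. \qed

\end{document}
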